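# THE FIRST ORDER TERM IN THE TIME DISCRETIZATION ERROR OF STOCHASTIC OPTIMAL CONTROL PROBLEMS WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization, with step $h$, of stochastic optimal control problems with a constant diffusion matrix of any rank, a compact control set, and data that are bounded together with three derivatives in time and state. For almost every initial state, and for all of them if the noise is nondegenerate, we prove that the error on the value function divided by $h$ has a limit. This limit is the minimum of an explicit functional over the optimal relaxed controls, and the discrete optimal controls accumulate only at its minimizers. Removing this term gives a dynamic programming scheme of order $5/4$ at the same initial states and in $L^1_{loc}$. We assume no convexity, no smoothness of the value function and no structure of the optimal controls. An example shows that the limit may fail to exist when the diffusion matrix depends on the state.

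## 1. INTRODUCTION

Bonnans, Gianatti and Silva [3] studied the Euler discretization of finite horizon stochastic control problems through the Dynamic Programming Principle (DPP). They proved that the discrete value functions $V^h$ converge to the value function $V$, that both are semiconcave for smooth data and, for convex problems, that the discrete optimal controls converge. Two questions remain after their work: how $V^h-V$ behaves, and which optimal controls the discretization selects when there are several.

Without control, the first question is answered by the expansion of Talay and Tubaro [15], on which Richardson extrapolation rests. Gobet and Labart [9] obtained expansions for backward equations with a smooth driver. These proofs use high order derivatives of the solution of a parabolic equation. In a control problem, the Hamiltonian is in general only Lipschitz and, if the noise is degenerate, $V$ has kinks even for smooth data.

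The general results for control problems are therefore upper bounds. For deterministic problems, semiconcavity gives order one [4, 13], and higher orders are known under conditions on the optimal control or on the structure of the system [7, 16]. For piecewise constant controls of general controlled diffusions with Lipschitz data, Krylov [11] proved order $1/6$. Jakobsen, Picarelli and Reisinger [10] improved this to $1/4$, and to $1$ when the value functions are smooth. See [2] for a recent application to the Euler scheme. We know of no result that identifies the first order term, or gives an order larger than one, for degenerate stochastic problems without regularity assumptions on their solutions.

We obtain both when the diffusion matrix $\sigma$ is constant and the data are bounded together with three derivatives. Let $f$ be the drift, $\ell$ and $g$ the costs, $H=\ell+p\cdot f$ and $\mathcal H=\min_uH$. For almost every $x$, and for every $x$ if $\sigma\sigma^\top$ is invertible, we prove that

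$$
\lim_{h\to0}\frac{V^h(0,x)-V(0,x)}{h}=\frac12\min_\mu\,\mathbb E\Big[\mathcal H(0,x,DV(0,x))-\mathcal H(T,Y_T,Dg(Y_T))-\int_0^T\!\!\int_U (H_x\cdot f)(t,Y_t,P_t,u)\,\mu_t(du)\,dt\Big].
$$

The minimum is taken over the optimal relaxed controls $\mu$, with state $Y$ and adjoint state $P$. Every limit point of discrete optimal controls attains it. Bang-bang controls, singular arcs and chattering are all allowed. The formula follows from an estimate with remainder $O(h^{5/4})$, which also yields a scheme of order $5/4$ at these initial states and in $L^1_{loc}$.

Three ideas are borrowed. We regularize a subsolution of one Bellman equation to obtain a subsolution of the other, as Krylov does [11, 12]. We compare the scheme with a modified continuous problem, as in backward error analysis [5]. The end corrections in our scheme are those of Strang's splitting [14]. The main new point is Lemma 4.1: for well chosen regularizations, the discrete and continuous generators with frozen drift are related exactly by a *nonnegative* kernel. Bellman inequalities can then be transferred in both directions without a Taylor expansion of the value function.

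We do not treat diffusion matrices that depend on the state or on the control. Remark 5.5 shows that our main theorem is false in that generality. We also do not claim that $5/4$ is the best exponent.

Section 2 introduces the problems and some elementary estimates, whose proofs are in the Appendix. Section 3 describes the value functions at the scale $\sqrt h$. In Section 4 we construct the kernels and compare the two Bellman equations. The main results, Theorems 5.1 and 5.2, are in Section 5.

## 2. PRELIMINARIES

### 2.1. Continuous time problem

Let $T>0$, let $W$ be an $m$-dimensional Brownian motion, and consider in $\mathbb R^n$

$$
dY_t=f(t,Y_t,u_t)\,dt+\sigma\,dW_t,\quad Y_s=x,\qquad V(s,x):=\inf_u\mathbb E\Big[\int_s^T\ell(t,Y_t,u_t)\,dt+g(Y_T)\Big]. \tag{2.1}
$$

The controls take values in $U$ and are progressively measurable for the filtration of $W$. It is convenient to allow $s\in[-T,T]$. We write $z=(t,x)$, $Z_t=(t,Y_t)$, $a=\sigma\sigma^\top$, and $D$ for the gradient in $x$. Set

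$$
H(z,p,u):=\ell(z,u)+p\cdot f(z,u),\qquad \mathcal H(z,p):=\min_{u\in U}H(z,p,u),\qquad G(x):=\mathcal H(T,x,Dg(x)).
$$

For a probability measure $\nu$ on $U$, let $\varphi(z,\nu):=\int\varphi(z,u)\,\nu(du)$. A *relaxed control* consists of a filtered probability space, a Brownian motion $W$ on it, and a progressively measurable process $\mu_t$ of probability measures on $U$, which replaces $u_t$ in (2.1). For $s=0$ and fixed $x$, we denote its cost by $J(\mu)$. Its *pathwise adjoint state* solves the linear equation

$$
P_t=Dg(Y_T)+\int_t^TH_x(Z_s,P_s,\mu_s)\,ds,
$$

and we put

$$
I(\mu):=\mathbb E\Big[G(Y_T)+\int_0^T\!\!\int_UH_x(Z_t,P_t,u)\cdot f(Z_t,u)\,\mu_t(du)\,dt\Big]. \tag{2.2}
$$

In (2.2), $P_t$ may be replaced by its conditional expectation at time $t$, which is the usual adjoint state.

We use the following classical facts, valid under the assumptions below [6, 8]. The minimum of $J$ is attained and equals $V(0,x)$. The process $V(Z_t)+\int_0^t\ell(Z_s,\mu_s)\,ds$ is a submartingale. The laws of $(W,\mu_t(du)dt)$ form a compact set for weak convergence. Since $Y$ and $P$ are continuous functions of this pair, $J$ and $I$ are continuous on that set.

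### 2.2. Discrete time problem

Let $h=T/N$, $t_k=kh$ and $\Delta W_{k+1}=W_{t_{k+1}}-W_{t_k}$. To an adapted sequence $u=(u_k)$ in $U$ we associate

$$
X_{k+1}=X_k+hf(t_k,X_k,u_k)+\sigma\Delta W_{k+1},\quad X_0=x,\qquad J^h(u):=\mathbb E\Big[h\sum_{k=0}^{N-1}\ell(t_k,X_k,u_k)+g(X_N)\Big].
$$

We identify $u$ with the relaxed control equal to $\delta_{u_k}$ on $[t_k,t_{k+1})$. The value function $V^h$ is defined at the grid times of $[-T,T]$ and interpolated linearly in $t$. For $b\in\mathbb R^n$, set

$$
L_b\varphi:=\partial_t\varphi+b\cdot D\varphi+\tfrac12\operatorname{tr}(aD^2\varphi),\qquad L^h_b\varphi(t,x):=\frac{\mathbb E\,\varphi(t+h,x+hb+\sigma W_h)-\varphi(t,x)}h .
$$

Optimal discrete controls exist, and the DPP ([3], Sect. 3; see also [1]) reads

$$
\min_{u\in U}\big\{\ell(z,u)+L^h_{f(z,u)}V^h(z)\big\}=0\quad\text{for } z=(t_k,x),\ k<N,\qquad V^h(T,\cdot)=g. \tag{2.3}
$$

### 2.3. Assumptions

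**(H1)** The set $U\subset\mathbb R^d$ is non-empty and compact, and $\sigma$ is a constant $n\times m$ matrix.

**(H2)** The maps $f$ and $\ell$, defined on $\mathbb R\times\mathbb R^n\times U$, and their derivatives in $(t,x)$ up to order three, are bounded and continuous. Moreover, $g\in C_b^3(\mathbb R^n)$.

Assumption **(H1)** is always in force. We will also need data that depend on $h$. A triple $(f,\ell,g)$ is *$\Lambda$-admissible* if it satisfies **(H2)** with order two instead of three for $f$ and $\ell$, all the bounds being at most $\Lambda$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\Lambda,T,\sigma,n,m$ unless otherwise indicated. It suffices to consider small $h$, and in particular $h\le1/2$.

### 2.4. First estimates

**Lemma 2.1.** *For a $\Lambda$-admissible triple, $V$ and $V^h$ are bounded, Lipschitz in $x$ and semiconcave in $x$, with constant $C$. Changing the data by $\delta$ in the uniform norm changes these functions by at most $C\delta$. Moreover, $V$ is Lipschitz in $t$, the equation $L_0V+\mathcal H(z,DV)=0$ holds in the sense of distributions, and $|\operatorname{tr}(aD^2V(t,\cdot))|\le C$ for every $t$.*

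**Lemma 2.2.** *For a $\Lambda$-admissible triple and every discrete control $u$,*

$$
\max_k\|X_k-Y_{t_k}\|_{L^2}+|J^h(u)-J(u)|\le Ch .
$$

*Moreover, $|V^h-V|\le Ch$ on $[-T,T]\times\mathbb R^n$.*

We call $x$ *regular* if, for some $p\in\mathbb R^n$ and $c\geq0$,

$$
V(0,x+\xi)\ge V(0,x)+p\cdot\xi-c|\xi|^2\qquad\forall\,\xi\in\mathbb R^n. \tag{2.4}
$$

By semiconcavity, $V(0,\cdot)$ is then differentiable at $x$, with gradient $p$. By Alexandrov's theorem and the boundedness of $V$, almost every $x$ is regular. If $a$ is invertible, the bounds $D^2V\le C$ and $\operatorname{tr}(aD^2V)\ge-C$ imply that $D^2V$ is bounded. Every $x$ is then regular, with the same $c$.

## 3. LOCAL PROPERTIES OF THE VALUE FUNCTIONS

In this section and the next, $V$ is the continuous time value function of a $\Lambda$-admissible triple $(f,\ell,g)$. The function $\hat V$ is the *discrete time* value function of a second $\Lambda$-admissible triple $(\hat f,\hat\ell,\hat g)$, with Hamiltonians $\hat H$ and $\hat{\mathcal H}$. We suppose that

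$$
|\hat f-f|+|\hat\ell-\ell|+|\hat g-g|\le\Lambda h. \tag{3.1}
$$

By Section 2.4, $|\hat V-V|\le Ch$ on $[-T,T]\times\mathbb R^n$. In particular, $\hat V$ is Lipschitz in time.

We first extend both functions to all times. For $t<-T$ they keep their values at $-T$. Let $\varphi^{(s)}$ be the convolution of $\varphi$ with the centered Gaussian law of covariance $s\,\mathrm{Id}$. For $t>T$ we put

$$
V(t,\cdot):=g-\int_0^{\min(t-T,1)}\big(G+\tfrac12\operatorname{tr}(aD^2g)\big)^{(s)}\,ds .
$$

At grid times beyond $T$, $\hat V$ is defined by the same formula with the second triple, and it is again interpolated linearly. Both extensions are bounded, Lipschitz, and semiconcave in $x$.

Let $R(t):=0$ on $[-T,T-h]$ and $R(t):=(h+\operatorname{dist}(t,[0,T]))^{1/2}$ elsewhere. Then

$$
|L_0V+\mathcal H(z,DV)|\le CR(t)\ \text{ a.e.},\qquad \Big|\min_u\big\{\hat\ell(z,u)+L^h_{\hat f(z,u)}\hat V(z)\big\}\Big|\le CR(t)\ \text{ for } t\in h\mathbb Z. \tag{3.2}
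$$

Indeed, for $t<-T$ both left-hand sides are bounded, by Lemma 2.1 and $|\hat V-V|\le Ch$. For $t>T$, the function being mollified is Lipschitz. Hence $DV=Dg+O(\sqrt{t-T})$ and $L_bV=b\cdot Dg-G+O(\sqrt{t-T})$ for bounded $b$. This gives the first bound. The same computation for the second triple, with Itô's formula on one step, gives the second.

We measure the curvature of $V$ at scales larger than $\sqrt h$ by

$$
\delta(z;\xi):=2V(t,x)-V(t,x+\xi)-V(t,x-\xi),\qquad \Theta(z):=1+\frac1h\sum_{j\ge0}8^{-j}\sup_{|\xi|\le2^j\sqrt h}\delta(z;\xi). \tag{3.3}
$$

If (2.4) holds, then $\Theta(0,x)\le1+4c$.

**Lemma 3.1.** *For every ball $B$, we have $\int_B\Theta(0,x)\,dx\le C_B$. If $Y$ is an optimal relaxed trajectory for $V(0,x)$ and $X$ is an optimal trajectory for $\hat V(0,x)$, then*

$$
\mathbb E\,\Theta(t,Y_t)+\mathbb E\,\Theta(t_k,X_k)\le C\,\Theta(0,x)\qquad\text{for } t,t_k\in[0,T].
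$$

*Proof.* The function $Q_z(\xi):=\delta(z;\xi)+C|\xi|^2$ is convex, even and nonnegative. Let $M$ be a matrix with $|M^{-1}|\le C$. For a fixed integer $j_0$, the ball of radius $\varrho$ is contained in the convex hull of the points $\pm2^{j_0}\varrho Me_i$. Therefore

$$
\Theta(z)\le1+\frac1h\sum_{j\ge0}\sum_{i=1}^n8^{-j}Q_z\big(2^{j+j_0}\sqrt h\,Me_i\big). \tag{3.4}
$$

Let $\chi\ge\mathbf 1_B$ be a smooth cutoff function. Moving the second difference onto $\chi$ gives $\int\chi(x)Q_{(0,x)}(\xi)\,dx\le C_B|\xi|^2$. The first assertion follows from (3.4) with $M=\mathrm{Id}$.

Now apply the optimal control for $x$ from the initial states $x\pm\xi$. Since the noise is additive, the resulting states are $Y_t\pm M_t\xi+O(|\xi|^2)$, where $M_t$ and $M_t^{-1}$ are bounded by deterministic constants. The process $V+\int\ell$ is a submartingale along these two trajectories and a martingale along $Y$. Hence

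$$
\mathbb E\,Q_{Z_t}(M_t\xi)\le\delta((0,x);\xi)+C|\xi|^2 .
$$

Inserting this in (3.4) and shifting the index $j$ proves the bound for $Y$. For $X$, we argue in the same way with $\hat V$ and the discrete DPP. Replacing $\hat V$ by $V$ adds $Ch$ to the right-hand side, which does not affect the conclusion. $\square$

For $\zeta=(\tau,\xi)\in\mathbb R^{1+n}$, let $\langle\zeta\rangle:=1+\sqrt{|\tau|/h}+|\xi|/\sqrt h$. Note that

$$
\langle\zeta+\zeta'\rangle\le\langle\zeta\rangle\langle\zeta'\rangle,\qquad|\zeta|\le2\sqrt h\langle\zeta\rangle^2,\qquad R(t+\tau)\le\sqrt h\langle\zeta\rangle\ \text{ for } t\in[0,T].
$$

**Lemma 3.2.** *Let $z=(t,x)\in[0,T]\times\mathbb R^n$, let $p$ be a supergradient of $V(t,\cdot)$ at $x$, and set $\omega(\zeta):=\Theta(z)\sqrt h\,\langle\zeta\rangle^2$. Then*

$$
|L_0V(z+\zeta)+\mathcal H(z,p)|\le C\omega(\zeta),\qquad|L_0^h\hat V(z+\zeta)+\mathcal H(z,p)|\le C\omega(\zeta). \tag{3.5}
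$$

*If $u\in U$ and $|b-f(z,u)|\le\Lambda h$, then*

$$
L_bV(z+\zeta)\ge b\cdot p-H(z+\zeta,p,u)-C(h+|\zeta|)\,\omega(\zeta)-CR(t+\tau), \tag{3.6}
$$

$$
L_b^h\hat V(z+\zeta)\ge b\cdot p-\hat H(z+\zeta,p,u)-C(h+|\zeta|)\,\omega(\zeta)-CR(t+\tau). \tag{3.7}
$$

*The bounds on $V$ hold for almost all $\zeta$, and those on $\hat V$ for all $\zeta$.*

*Proof.* Let $\varphi\in\{V,\hat V\}$ and $\varrho=\sqrt h\langle\zeta\rangle$. For $|y|\le2\varrho$, the quantity $V(t,x+y)-V(t,x)-p\cdot y$ lies between $-\delta(z;y)-C|y|^2$ and $C|y|^2$. Also, $|\varphi(t+\tau,\cdot)-V(t,\cdot)|\le C(h+|\tau|)$. Thus the semiconcave function

$$
y\mapsto\varphi(t+\tau,x+y)-V(t,x)-p\cdot y
$$

is bounded by $K:=C\Theta(z)h\langle\zeta\rangle^3$ for $|y|\le2\varrho$. Its Lipschitz constant on $\{|y|\le\varrho\}$ is then at most $C(K/\varrho+\varrho)$. So, wherever the gradient exists,

$$
|D\varphi(z+\zeta)-p|\le C\omega(\zeta). \tag{3.8}
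$$

The first bound in (3.5) follows from (3.2) and (3.8). For (3.6), use in addition that, at the point $z+\zeta$,

$$
L_bV\ge(b-f(\cdot,u))\cdot DV-\ell(\cdot,u)-CR,\qquad |b-f(z+\zeta,u)|\le C(h+|\zeta|).
$$

For bounded $b$ and $b'$, (3.8) also gives

$$
\big|L^h_b\hat V(z+\zeta)-L^h_{b'}\hat V(z+\zeta)-(b-b')\cdot p\big|\le C|b-b'|\,\omega(\zeta).
$$

Suppose that $t+\tau\in h\mathbb Z$ and take $b'=\hat f(z+\zeta,u)$. Then (3.2) yields (3.7). Taking $b=0$ and minimizing over $u$, we get the second bound in (3.5). At other times, $L_b^h\hat V$ is the linear interpolation of its values at the two neighboring grid times. Linear interpolation changes $\hat H$ by $O(h^2)$, and the error terms at these two times are at most $C$ times those at $t+\tau$. The result follows. $\square$

**Lemma 3.3.** *Let $z=(t,x)$ with $t\in\{0,T\}$, and let $\varphi\in\{V,\hat V\}$. For all $\theta\ge0$,*

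$$
|\varphi(t+\theta,x)+\varphi(t-\theta,x)-2\varphi(t,x)|\le C\Theta(z)\,h^{-1/2}|\log h|\,(h^2+\theta^2).
$$

*Proof.* Since $\varphi$ is bounded, we may suppose that $\theta\le1$. If $\varphi=\hat V$, we may also suppose by interpolation that $\theta$ is a multiple of $h$. With $p$ as in Lemma 3.2, put

$$
\psi(\tau,\xi):=\varphi(z+(\tau,\xi))+\tau\mathcal H(z,p),\qquad K:=\Theta(z)h^{-1/2}.
$$

By (3.5), if $s\ge h$, $|\tau|\le s$ and $0\le s'\le2s$, then

$$
|\mathbb E\,\psi(\tau+s',\xi+\sigma W_{s'})-\psi(\tau,\xi)|\le CKs\,(s+|\xi|^2). \tag{3.9}
$$

For $V$, this is Itô's formula applied to a mollification of $\psi$. For $\hat V$, it is a telescoping sum, and $s'$ must be a multiple of $h$.

Let $s_j:=2^{j+1}\max(\theta,h)$ for $0\le j\le j_*$, where $s_{j_*}\in[2,4)$. For $|\tau|\le\theta$, define $w_j(\tau):=\mathbb E\,\psi(s_j,\sigma W_{s_j-\tau})$. By (3.9), $|w_0(\tau)-\psi(\tau,0)|\le CKs_0^2$ for $\tau=0,\pm\theta$. Again by (3.9),

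$$
(w_{j+1}-w_j)(\tau)=\mathbb E\,d_j(\sigma W_{s_j-\tau}),\qquad\text{with } |d_j(\xi)|\le CKs_j(s_j+|\xi|^2).
$$

Differentiating the density of $W_{s_j-\tau}$ twice in $\tau$ gives $|(w_{j+1}-w_j)''|\le CK$, and likewise $|w_{j_*}''|\le C$. Since $j_*\le C|\log h|$, we obtain $|w_0''|\le CK|\log h|$, which proves the lemma. $\square$

## 4. COMPARISON OF THE TWO BELLMAN EQUATIONS

A finite measure $\kappa$ on $\mathbb R^{1+n}$ acts on functions by $\kappa\varphi(z):=\int\varphi(z+\zeta)\,\kappa(d\zeta)$. Its *symbol* at $(\theta,\eta)$ is $\int e^{i(\theta\tau+\eta\cdot\xi)}\kappa(d\zeta)$. These operators commute with each other and with $L_b$ and $L_b^h$.

**Lemma 4.1.** *For small $h$, there exist an even probability density $\rho$ with compactly supported symbol, a signed measure $A$ of total mass $-1/2$, and probability densities $\pi_b^\pm$ for $|b|\le\Lambda$, with the following properties.*

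(i) $\int\langle\zeta\rangle^5(\rho+|A|)\le C$ *and* $\int|\zeta|\langle\zeta\rangle^2\rho\le Ch^{3/4}$.

(ii) $0\le\pi_b^\pm\le2\rho$, *and the mean of $\pi_b^\pm$ is $(0,\pm hb/2)$.*

(iii) *The operators $S^+:=(1+hAL_0)\rho$ and $S^-:=(1-hAL_0^h)\rho$ satisfy, on bounded functions,*

$$
L_b^hS^+=\pi_b^+L_b,\qquad L_bS^-=\pi_b^-L_b^h. \tag{4.1}
$$

The point is that $S^\pm$ do not depend on $b$, while $\pi_b^\pm$ are nonnegative.

*Proof. Step 1: three signed measures.* Let $k(\lambda):=(e^\lambda-1)/\lambda$. This entire function has no zero in the strip $|\operatorname{Im}\lambda|<2\pi$. For $(s,y,\beta)\in[-2,2]\times\mathbb R^m\times[-2,2]$, put $\lambda=is-|y|^2/2$ and

$$
\alpha_0:=\frac1\lambda\Big(\frac1{k(\lambda)}-1\Big),\qquad \alpha_+:=\frac1{i\beta}\Big(\frac{k(\lambda+i\beta)}{k(\lambda)}-1\Big),\qquad \alpha_-:=\frac1{i\beta}\Big(\frac{k(\lambda)}{k(\lambda+i\beta)}-1\Big).
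$$

These functions are smooth, with values $-\frac12,\frac12,-\frac12$ at the origin. For large $|y|$ they equal $-1-1/\lambda$, $-1/(\lambda+i\beta)$ and $1/\lambda$, respectively, up to terms that decrease rapidly with all their derivatives. Hence each $\alpha\in\{\alpha_0+1,\alpha_+,\alpha_-\}$ satisfies

$$
|\partial_y^\gamma\partial_{s,\beta}^{\gamma'}\alpha|\le C_{\gamma,\gamma'}(1+|y|)^{-2-|\gamma|}.
$$

Let $\chi\in C_c^\infty(-2,2)$ be even and equal to $1$ on $[-1,1]$. Decompose $\chi(s)\chi(\beta)\alpha$ dyadically in $y$. For every $M$, the inverse Fourier transform of the $j$-th piece is bounded by

$$
C_M2^{(m-2)j}(1+|s'|+2^j|y'|+|\beta'|)^{-M}.
$$

Summing over $j$, we see that $\chi(s)\chi(\beta)\alpha_0$ and $\chi(s)\chi(\beta)\alpha_\pm$ are the symbols of real measures $\nu_0$ and $\nu_\pm$ on $\mathbb R^{m+2}$. These measures have finite absolute moments of all orders and do not depend on $h$.

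Let $A$ be the image of $\nu_0$ under the map

$$
\Phi(s',y',\beta'):=(hs',\sqrt h\,\sigma y'),
$$

and let $A_b^\pm$ be the image of $\nu_\pm$ under $\Phi+(0,h\beta'b)$. Their symbols are the previous ones evaluated at $s=h\theta$ and $y=\sqrt h\,\sigma^\top\eta$, with $\beta=0$ for $A$ and $\beta=hb\cdot\eta$ for $A_b^\pm$. Their masses are $-\frac12$ and $\pm\frac12$.

*Step 2: the density $\rho$.* Let $r:=h^{3/4}$ and $q:=n+6$, and suppose that $h\Lambda\le r$. Take even Schwartz probability densities $\phi_0$ on $\mathbb R$ and $\phi_1$ on $\mathbb R^n$ whose Fourier transforms are supported in the unit balls. Let $\phi_2$ be the convolution of $\phi_1$ with the probability density proportional to $(1+|\xi|)^{-q}$, and set

$$
\rho_1(\tau,\xi):=h^{-1}r^{-n}\phi_0(\tau/h)\,\phi_2(\xi/r).
$$

Then

$$
|D\rho_1|\le\frac qr\,\rho_1,\qquad\rho_1(\tau,\xi+\xi')\le\Big(1+\frac{|\xi'|}r\Big)^q\rho_1(\tau,\xi). \tag{4.2}
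$$

Let $\kappa$ be the image of $(1+|\beta'|)^q(|\nu_+|+|\nu_-|)$ under $\Phi$, symmetrized and normalized to be an even probability measure. With $\varepsilon:=C_1h^{1/4}$, where $C_1$ is fixed below, define

$$
\rho:=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\,\kappa^{*j}*\rho_1 .
$$

This even probability density also satisfies (4.2). Its symbol is supported in $\{|\theta|\le1/h,\ |\eta|\le1/r\}$, and

$$
\varepsilon\,\kappa*\rho\le\rho. \tag{4.3}
$$

Since $\int\langle\zeta\rangle^5\kappa^{*j}*\rho_1\le C^{j+1}$, the first bound in (i) holds for small $h$. In the second bound, the term $j=0$ contributes $O(r)$, and the others contribute $O(\varepsilon\sqrt h)=O(r)$.

*Step 3: positivity.* Define the operators $\pi_b^\pm:=(1+hA_b^\pm\,b\cdot D)\rho$. Applying them to affine functions shows that their kernels have mass one and mean $(0,\pm hb/2)$. Since $h|b|\le r$, the second inequality in (4.2) gives $|A_b^\pm|*\rho\le C_0\,\kappa*\rho$, with $C_0$ independent of $C_1$. By the first inequality in (4.2) and by (4.3),

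$$
|\pi_b^\pm-\rho|\le\frac{h\Lambda q}r\,|A_b^\pm|*\rho\le\frac{\Lambda qC_0}{C_1}\,\rho .
$$

The choice $C_1=\Lambda qC_0$ proves (ii).

*Step 4: the identities.* On the support of the symbol of $\rho$, we have $|s|\le1$ and $|\beta|\le1$, so the cutoffs equal one. The symbols of $hL_b$ and $hL_b^h$ are $\lambda+i\beta$ and $(\lambda+i\beta)k(\lambda+i\beta)$. Those of $S^+,S^-,\pi_b^+,\pi_b^-$ are the symbol of $\rho$ multiplied, respectively, by

$$
\frac1{k(\lambda)},\qquad k(\lambda),\qquad\frac{k(\lambda+i\beta)}{k(\lambda)},\qquad\frac{k(\lambda)}{k(\lambda+i\beta)} .
$$

All derivatives of $\rho$ are integrable. Thus the two sides of each identity in (4.1) are convolutions with integrable kernels having the same symbol. $\square$

**Proposition 4.2.** *Suppose, in addition to* (3.1)*, that*

$$
\big|\hat f-f-\tfrac h2f_xf\big|+\big|\hat\ell-\ell-\tfrac h2\ell_x\cdot f\big|+\big|\hat g-g-\tfrac h2G\big|\le\Lambda h^{5/4}. \tag{4.4}
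$$

*Then, for every $z_0=(0,x)$ and every supergradient $p_0$ of $V(0,\cdot)$ at $x$,*

$$
\big|\hat V(z_0)-V(z_0)-\tfrac h2\mathcal H(z_0,p_0)\big|\le C\Theta(z_0)h^{5/4}, \tag{4.5}
$$

$$
\big|\hat V(z_0)+\tfrac h2L_0^h\hat V(z_0)-V(z_0)\big|\le C\Theta(z_0)h^{5/4}. \tag{4.6}
$$

*Proof.* By (3.5), it suffices to prove (4.5). Let $v^+:=S^+V$ and $v^-:=S^-\hat V$. These functions are smooth, with bounded derivatives. For each $z$ below, $p$ and $\omega$ are as in Lemma 3.2.

*Step 1: initial and final values.* Let $t\in\{0,T\}$ and $\varphi\in\{V,\hat V\}$. By (3.8),

$$
\varphi(z+\zeta)=\varphi(t+\tau,x)+p\cdot\xi+O(|\xi|\,\omega(\zeta)).
$$

Since $\rho$ is even, Lemmas 3.3 and 4.1(i) give $|\rho\varphi(z)-\varphi(z)|\le C\Theta(z)h^{5/4}$. The mass of $A$ is $-1/2$, so (3.5) yields

$$
\begin{aligned}
v^+(z)&=V(z)+\tfrac h2\mathcal H(z,p)+O(\Theta(z)h^{5/4}),\\
v^-(z)&=\hat V(z)-\tfrac h2\mathcal H(z,p)+O(\Theta(z)h^{5/4}).
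\end{aligned} \tag{4.7}
$$

At $t=T$ we have $\Theta\le C$ and $p=Dg(x)$. Hence, by (4.4),

$$
v^+(T,\cdot)=\hat g+O(h^{5/4}),\qquad v^-(T,\cdot)=g+O(h^{5/4}). \tag{4.8}
$$

*Step 2: the error terms.* Let $t\in[0,T]$. If $R(t+\tau)\ne0$, then $1+(T-t)/h\le2\langle\zeta\rangle^2$. By Lemma 4.1(i), it follows that

$$
\int\big[|\zeta|^2+(h+|\zeta|)\,\omega(\zeta)+R(t+\tau)\big]\rho(\zeta)\,d\zeta\le CE(z), \tag{4.9}
$$

where

$$
E(z):=\Theta(z)h^{5/4}+\sqrt h\,\big(1+(T-t)/h\big)^{-2}.
$$

For the optimal trajectories of Lemma 3.1,

$$
h\sum_{k=0}^{N-1}\mathbb E\,E(t_k,X_k)+\mathbb E\int_0^TE(Z_t)\,dt\le C\Theta(z_0)h^{5/4}. \tag{4.10}
$$

*Step 3: lower bound.* Fix $z\in[0,T]\times\mathbb R^n$ and $u\in U$, and freeze $b:=\hat f(z,u)$. By (4.1), $L_b^hv^+(z)=\pi_b^+L_bV(z)$. Because $0\le\pi_b^+\le2\rho$, we may integrate (3.6) against $\pi_b^+$. Expanding $H(z+\zeta,p,u)$ to first order in $\zeta$ and using (4.9), we get

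$$
L_b^hv^+(z)\ge b\cdot p-H(z,p,u)-\tfrac h2H_x(z,p,u)\cdot b-CE(z).
$$

By (3.1) and (4.4), $H+\frac h2H_x\cdot b=\hat H+O(h^{5/4})$. Since $b\cdot p-\hat H=-\hat\ell$, this reads

$$
\hat\ell(z,u)+L^h_{\hat f(z,u)}v^+(z)\ge-CE(z).
$$

Sum this inequality along the optimal discrete trajectory. By (4.8) and (4.10),

$$
\hat V(z_0)\ge v^+(z_0)-C\Theta(z_0)h^{5/4}. \tag{4.11}
$$

*Step 4: upper bound.* Now freeze $b:=f(z,u)$. By (4.1), $L_bv^-(z)=\pi_b^-L_b^h\hat V(z)$. Integrating (3.7) against $\pi_b^-$ gives

$$
L_bv^-(z)\ge b\cdot p-\hat H(z,p,u)+\tfrac h2\hat H_x(z,p,u)\cdot b-CE(z).
$$

The difference $\hat H-H$ is $O(h)$ and has bounded second derivatives in $x$, so $\hat H_x-H_x=O(\sqrt h)$. Together with (4.4), this yields

$$
\ell(z,u)+L_{f(z,u)}v^-(z)\ge-CE(z).
$$

Apply Itô's formula along an optimal relaxed trajectory. By (4.8) and (4.10),

$$
V(z_0)\ge v^-(z_0)-C\Theta(z_0)h^{5/4}. \tag{4.12}
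$$

Relations (4.7), (4.11) and (4.12) prove (4.5). $\square$

## 5. EXPANSION OF THE ERROR

We return to a single triple $(f,\ell,g)$ satisfying **(H2)**, with value functions $V$ and $V^h$. Constants may now depend on the bounds in **(H2)**. Set

$$
f^\pm:=f\pm\tfrac h2f_xf,\qquad\ell^\pm:=\ell\pm\tfrac h2\ell_x\cdot f,\qquad g^\pm:=g\pm\tfrac h2G .
$$

The *corrected scheme* is the discrete problem with data $(f^+,\ell^+,g^+)$, followed by one averaging step:

$$
\begin{aligned}
\tilde V_N&=g^+,\\
\tilde V_k(x)&=\min_{u\in U}\Big\{h\ell^+(t_k,x,u)+\mathbb E\,\tilde V_{k+1}\big(x+hf^+(t_k,x,u)+\sigma\Delta W_{k+1}\big)\Big\},\\
\mathcal V^h(x)&:=\tfrac12\big[\tilde V_0(x)+\mathbb E\,\tilde V_1(x+\sigma\Delta W_1)\big].
\end{aligned} \tag{5.1}
$$

**Theorem 5.1.** *Assume* **(H1)** *and* **(H2)**. *If $x$ satisfies* (2.4)*, then*

$$
|\mathcal V^h(x)-V(0,x)|\le C(1+c)\,h^{5/4}.
$$

*For every ball $B$, we have $\|\mathcal V^h-V(0,\cdot)\|_{L^1(B)}\le C_Bh^{5/4}$. If $\sigma\sigma^\top$ is invertible, the error is $O(h^{5/4})$ uniformly on $\mathbb R^n$.*

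*Proof.* Since $G$ is Lipschitz, $|G^{(h)}-G|\le C\sqrt h$ and $|D^jG^{(h)}|\le Ch^{(1-j)/2}$ for $j=1,2,3$. Thus the triples $(f^\pm,\ell^\pm,g\pm\frac h2G^{(h)})$ are $\Lambda$-admissible for some $\Lambda$ independent of $h$. Replacing $G$ by $G^{(h)}$ changes the value functions by $O(h^{3/2})$.

Take the triple with the plus signs as $(\hat f,\hat\ell,\hat g)$. Then (4.6) gives $|\mathcal V^h(x)-V(0,x)|\le C\Theta(0,x)h^{5/4}$. We conclude with the bound $\Theta(0,x)\le1+4c$, Lemma 3.1 and the last paragraph of Section 2.4. $\square$

For a regular point $x$ and a relaxed control $\mu$, define

$$
\mathcal E(\mu):=\tfrac12\big[\mathcal H(0,x,DV(0,x))-I(\mu)\big],\qquad e(x):=\min\{\mathcal E(\mu):J(\mu)=V(0,x)\}.
$$

**Theorem 5.2.** *Assume* **(H1)** *and* **(H2)**, *and let $x$ be regular. This holds for almost every $x$, and for every $x$ if $\sigma\sigma^\top$ is invertible.*

(i) *With the minimum taken over all relaxed controls,*

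$$
\Big|V^h(0,x)-\min_\mu\{J(\mu)+h\mathcal E(\mu)\}\Big|\le C(1+c)\,h^{5/4}. \tag{5.2}
$$

(ii) *We have $V^h(0,x)=V(0,x)+h\,e(x)+o(h)$. In particular,*

$$
2V^{h/2}(0,x)-V^h(0,x)=V(0,x)+o(h).
$$

(iii) *Let $u^h$ be discrete controls with $J^h(u^h)\le V^h(0,x)+o(h)$. Then every limit point in law $\mu$ of $(u^h)$ is an optimal relaxed control and satisfies $\mathcal E(\mu)=e(x)$.*

*Proof.* We write $\mathcal H_0:=\mathcal H(0,x,DV(0,x))$ and omit the factor $1+c$ in the error terms.

(i) Let $V^-$ be the continuous time value function of the triple $(f^-,\ell^-,g-\frac h2G^{(h)})$. We apply Proposition 4.2 with this triple for the continuous problem and $(f,\ell,g)$ for the discrete one. Condition (3.1) holds, and the left-hand side of (4.4) is $O(h^{3/2})$. Since $|V^--V|\le Ch$, the quantity (3.3) for $V^-$ is at most $\Theta+C$. So (4.6) gives

$$
V^h(0,x)+\tfrac h2L_0^hV^h(0,x)=V^-(0,x)+O(h^{5/4}).
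$$

By (3.5), applied to the pair $(V,V^h)$, we have $L_0^hV^h(0,x)=-\mathcal H_0+O(\sqrt h)$.

It remains to compute $V^-$. For a fixed relaxed control, $Y-\sigma W$ solves an ordinary differential equation. Perturb $(f,\ell,g)$ by $h(f_1,\ell_1,g_1)$, where the perturbations are bounded and Lipschitz in $x$. By the definition of $P$, the cost changes by

$$
h\,\mathbb E\Big[g_1(Y_T)+\int_0^T\big(\ell_1(Z_t,\mu_t)+P_t\cdot f_1(Z_t,\mu_t)\big)dt\Big]+O(h^2), \tag{5.3}
$$

uniformly in $\mu$. Therefore

$$
V^-(0,x)=\min_\mu\{J(\mu)-\tfrac h2I(\mu)\}+O(h^{3/2}),
$$

and (5.2) follows.

(ii) The minimum in (5.2) is at most $V(0,x)+he(x)$. If $\mu^h$ attains it, the minimum is at least $V(0,x)+h\mathcal E(\mu^h)$. Since $\mathcal E$ is bounded, $J(\mu^h)\to V(0,x)$. By compactness and continuity, $\liminf\mathcal E(\mu^h)\ge e(x)$.

(iii) Let $u$ be any discrete control, and let $\tilde J^h(u)$ be its cost for the data $(f^+,\ell^+,g^+)$. The discrete analogue of (5.3) involves the adjoint sequence

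$$
P_N^h=Dg(X_N),\qquad P_k^h=P_{k+1}^h+hH_x(t_k,X_k,P_{k+1}^h,u_k).
$$

By Lemma 2.2 and Grönwall's lemma, $(X_k,P_{k+1}^h)$ is within $C\sqrt h$ of $(Y_t,P_t)$ in $L^2$ for $t\in[t_k,t_{k+1}]$. Hence

$$
\tilde J^h(u)=J^h(u)+\tfrac h2I(u)+O(h^{3/2}).
$$

On the other hand, (4.5) gives

$$
\tilde J^h(u)\ge\tilde V_0(x)\ge V(0,x)+\tfrac h2\mathcal H_0-Ch^{5/4}.
$$

Thus every discrete control satisfies

$$
J^h(u)\ge V(0,x)+h\mathcal E(u)-Ch^{5/4}.
$$

With (ii), we obtain $\limsup\mathcal E(u^h)\le e(x)$. By Lemma 2.2, $J(u^h)\to V(0,x)$. The continuity of $J$ and $\mathcal E$ completes the proof. $\square$

We end with three examples.

**Remark 5.3.** Relaxed controls are needed in Theorem 5.2 even if $J$ is strictly convex on ordinary controls. Take $n=1$, $\sigma=0$, $U=[-1,1]$ and $f=u$. For $|x|\le T+1$, let $\ell=x^2+ux$ and $g=-x^2/2$, with a smooth cutoff beyond.

For $|x|\le1$ we have $J=\mathbb E\int_0^TY_t^2\,dt-x^2/2$. So $x=0$ is regular, and its optimal relaxed controls are those with zero mean. For these, $Y=P=0$ and

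$$
\mathcal E(\mu)=-\tfrac12\mathbb E\int_0^T\!\!\int_Uu^2\,\mu_t(du)\,dt.
$$

Hence $V^h(0,0)=-Th/2+o(h)$, and the discrete optimal controls satisfy $\mathbb E\int_0^T|u_t^h|^2dt\to T$. Yet $u=0$ is the only ordinary optimal control. Strict convexity therefore does not turn the weak convergence in ([3], Cor. 5.4) into strong convergence.

**Remark 5.4.** The pointwise exponent in Theorem 5.1 cannot exceed $3/2$. Take $n=1$, $\sigma=1$, $f=g=0$, $U=\{-1,1\}$ and $\ell=u\sin x$. Then $-V(0,0)$ is the integral over $[0,T]$ of

$$
\mathbb E|\sin W_t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{e^{-2j^2t}}{4j^2-1},
$$

and $-\mathcal V^h(0)$ is the trapezoidal approximation of this integral. The integrand is concave, so the errors on all steps have the same sign. It is equivalent to $\sqrt{2t/\pi}$ at zero, so the first step already contributes an error of order $h^{3/2}$.

**Remark 5.5.** Theorem 5.2(ii) fails for some smooth bounded $\sigma$ depending on the state. Consider in $\mathbb R^2$ the uncontrolled dynamics

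$$
dY^1=dW,\qquad dY^2=\cos Y^1\,dW-\tfrac12\sin Y^1\,dt,
$$

which preserve $d(x):=x_2-\sin x_1$. Let $g=0$ and $\ell=u^2-2u\sin d(x)$. With $\gamma_j:=2^{-j^2}$, let

$$
U:=\{0\}\cup\bigcup_{j\ge0}\{u:\gamma_{2j+1}\le|u|\le\gamma_{2j}\}.
$$

The minimal running cost is $\psi(\sin d(x))$, where $\psi(s):=\operatorname{dist}(s,U)^2-s^2\in[-s^2,0]$. Thus $V(0,x)=T\psi(\sin d(x))$, the origin is regular, and $V(0,0)=0$.

Along the Euler scheme started at the origin, Taylor's formula gives

$$
d(X_k)=\frac12\sum_{i<k}\sin(W_{t_i})\big(\Delta W_{i+1}^2-h\big)+O(h)\quad\text{in } L^4 .
$$

Consequently, $\mathbb E\,d(X_k)^4\le Ch^2$ and $\sum_{k<N}\mathbb E\,d(X_k)^2\to c_0>0$. Moreover,

$$
\frac{V^h(0,0)}h=\sum_{k<N}\mathbb E\,\psi(\sin d(X_k)).
$$

Choose steps $h_j\sim\gamma_j\gamma_{j+1}$. Locally uniformly in $y$, the quotient $\psi(\sin(\sqrt{h_j}\,y))/h_j$ tends to $-y^2$ along even $j$ and to $0$ along odd $j$. By the fourth moment bound, $(V^h(0,0)-V(0,0))/h$ has both $-c_0$ and $0$ as limit points.

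## APPENDIX

*Proof of Lemma 2.1.* For a fixed control, the first two derivatives of the state with respect to $x$ solve linear ordinary differential equations, or linear recursions. They are bounded by deterministic constants. Hence the costs are bounded in $C^2(\mathbb R^n)$ uniformly in the control, which gives the assertions on regularity in $x$. The dependence on the data follows from Grönwall's lemma.

A translation of the data by $\theta$ in time changes them by at most $C\theta$, and $|V(T-\theta,\cdot)-g|\le C\theta$ by Itô's formula. With the DPP, this proves that $V$ is Lipschitz in $t$.

If $a$ is replaced by $a+\epsilon\,\mathrm{Id}$, the value function is a classical solution of the Bellman equation ([8], Chap. IV). These solutions are uniformly Lipschitz and semiconcave in $x$, and they converge uniformly to $V$ as $\epsilon\to0$. Their gradients therefore converge almost everywhere, and the equation passes to the limit in the sense of distributions. It bounds $\operatorname{tr}(aD^2V(t,\cdot))$ for almost every $t$, and then for every $t$ by the continuity of $V$. $\square$

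*Proof of Lemma 2.2.* We take the initial time to be zero and write $F=(f,\ell)$. For a discrete control, let

$$
r_k:=\int_{t_k}^{t_{k+1}}\big[F(Z_t,u_k)-F(Z_{t_k},u_k)\big]\,dt .
$$

This variable is $\mathcal F_{t_{k+1}}$-measurable, and Itô's formula gives

$$
|\mathbb E[r_k\mid\mathcal F_{t_k}]|\le Ch^2,\qquad\mathbb E|r_k|^2\le Ch^3. \tag{A.1}
$$

The partial sums of the $r_k$ are thus $O(h)$ in $L^2$. Grönwall's lemma gives the first estimate, and with it $V\le V^h+Ch$.

Conversely, let $\mu$ be a relaxed control. Fix any probability measure $\nu_0$ on $U$ and put $\nu_{k+1}:=h^{-1}\int_{t_k}^{t_{k+1}}\mu_t\,dt$. The variables

$$
r_k:=\int_{t_k}^{t_{k+1}}\big[F(Z_t,\mu_t)-F(Z_{t_{k+1}},\mu_t)\big]\,dt
$$

also satisfy (A.1), by Itô's formula on $[t,t_{k+1}]$ with $\mu_t$ frozen. Therefore

$$
\int_0^{t_k}F(Z_t,\mu_t)\,dt=h\sum_{j<k}F(Z_{t_j},\nu_j)+O(h)\quad\text{in } L^2 .
$$

By Grönwall's lemma, the Euler recursion driven by the adapted sequence $(\nu_k)$ has cost at most $J(\mu)+Ch$.

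Finally, (2.3), semiconcavity and Jensen's inequality give, for every probability measure $\nu$ on $U$,

$$
V^h(t_k,x)\le h\ell(t_k,x,\nu)+\mathbb E\,V^h\big(t_{k+1},x+hf(t_k,x,\nu)+\sigma\Delta W_{k+1}\big)+Ch^2 .
$$

Summing along that recursion, we get $V^h\le V+Ch$. Both inequalities extend from grid times to all times because $V$ is Lipschitz in $t$. $\square$
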